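# The high-dimensional partial linear model without smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly penalised least squares estimator combines a Lasso penalty on the linear part with a roughness penalty $\mu^2J^2(g)$ on the nuisance function. Its oracle inequalities require $\mu$ to be large enough for the nuisance function to be estimated well. We ask whether $\mu$ can be set to zero, so that the fit interpolates the data. For the thin-plate penalty of order $m$ in $d$ variables, the oracle rate survives if and only if $d\ge5$ or $(d,m)\in\{(3,2),(4,3)\}$. In all other cases it requires $\mu\gtrsim n^{-m/d}$. For Gaussian covariates we find the exact order of the $\ell_1$-error below this level.

## 1 Introduction

In the partial linear model the response is the sum of a linear function of $x\in\mathbb R^p$, an unknown function of $z\in\mathbb R^d$, and noise. Müller and van de Geer (2015) treat the case $p\gg n$ with two penalties. They show that a sparse linear part can be estimated at the rate that holds when the nuisance function is known. Their theorem needs the smoothing parameter $\mu$ to be at least of the order that is optimal for estimating this function. In their simulations, however, changing $\mu$ tenfold in either direction had little effect. This raises the question whether $\mu$ is needed at all.

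Later work keeps the nuisance function well estimated; see Zhu (2017) and Yu, Levine and Cheng (2019). For fixed $p$, Rice (1986) showed that the partial spline may need undersmoothing, and Cattaneo, Jansson and Newey (2018) allow series with a number of terms proportional to $n$. Difference-based methods avoid estimating the nuisance function (Yatchew, 1997; Han, Ren and Zhu, 2017). Their weights are bounded by construction, whereas those of an interpolating spline turn out to be heavy-tailed. Kernel interpolation in fixed dimension is known to be inconsistent (Rakhlin and Zhai, 2019; Haas et al., 2023). We know of no result on the linear part in this limit.

Our first contribution is the exact order of the error of the optimally tuned estimator, down to $\mu=0$. The error stops growing at the value of $\mu$ that leaves $s\log p$ residual degrees of freedom, where $s$ is the sparsity. Below that value the Lasso itself does the smoothing.

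Our second contribution is the order of the relevant spectral sums of the thin-plate roughness matrix at random points, for every $d$ and $m$. Related work bounds extreme eigenvalues of kernel matrices through the minimal separation (Schaback, 1995), or treats one shrinking cluster (Barthelmé and Usevich, 2021).

Section 2 gives the model and the conditions, Section 3 the results, and Section 4 the conclusions. The proofs are in Section 5.

## 2 Notation and model assumptions

### 2.1 Notation

We write $\|v\|_n^2=v^Tv/n$ and $\|v\|_A^2=v^TAv$, and $\|A\|_F$ for the Frobenius norm. Limits are taken as $n\to\infty$. The numbers $d,m,K$ are fixed, and everything else may depend on $n$.

Positive constants $c,C$ depend only on $d,m,K$ and may change from line to line. A subscript $\alpha$ allows dependence on $\alpha$. We write $U\asymp_PV$ if $U/V$ and $V/U$ are bounded in probability. "With high probability" means with probability tending to one.

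### 2.2 Model description

We observe $n$ i.i.d. copies of $(x,z)$, collected in $X$ and $Z$, together with
$$Y=X\beta^0+g^0(Z)+E .$$
Put $h(z)=\mathbb E[x\mid z]$ and $\tilde x=x-h(z)$. Accordingly $X=\tilde X+H$, with columns $X_j=\tilde X_j+H_j$. We write $g^0$ also for the vector $g^0(Z)$, and put $\xi=g^0+E$.

### 2.3 Estimator and model assumptions

Let $m>d/2$ be an integer and
$$J^2(g)=\int_{\mathbb R^d}\sum_{i_1,\dots,i_m}(\partial_{i_1}\cdots\partial_{i_m}g)^2 .$$
The estimator of Müller and van de Geer minimises
$$\|Y-X\beta-g\|_n^2+\lambda\|\beta\|_1+\mu^2J^2(g).$$

Rescale the design to $u_i=n^{1/d}z_i$. Define the roughness matrix $R$ by
$$v^TRv=\min\{J^2(f):f(u_i)=v_i\text{ for all }i\}.$$
The minimum is attained (Duchon, 1977). The null space of $R$ consists of the values of polynomials of degree less than $m$. Put
$$\tau=\mu n^{m/d},\qquad Q_\tau=R(I+\tau^2R)^{-1}.$$
Minimising over $g$ first, and putting $\gamma=n\lambda/(2\tau^2)$, gives
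$$\hat\beta\in\arg\min_\beta\Big\{\tfrac12\|Y-X\beta\|_{Q_\tau}^2+\gamma\|\beta\|_1\Big\}.\tag{1}$$
We take (1), with $\gamma>0$, as the definition for all $\mu\ge0$. At $\mu=0$ it minimises a weighted sum of $J^2(g)$ and $\|\beta\|_1$ subject to $Y=X\beta+g(Z)$. All statements hold for every minimiser.

**Condition 2.1 (Gaussian condition).** The errors are i.i.d. standard normal and independent of $(X,Z)$.

**Condition 2.2 (Design condition).** The variable $z$ has a density on $[0,1]^d$ with values in $[1/K,K]$, and $|h_j(z)|\le K$. For all $v\in\mathbb R^p$,
$$\mathbb E[e^{\tilde xv}\mid z]\le e^{K^2\|v\|_2^2/2},\qquad \mathbb E[(\tilde xv)^2\mid z]\ge\|v\|_2^2/K^2 .$$

No bound on the largest eigenvalue of $\mathbb E\,h^Th$ is required.

**Condition 2.3 (Smoothness condition).** $J(g^0)\le K$ and $\max_jJ(h_j)\le K$.

**Condition 2.4 (Sparsity and tuning condition).** The vector $\beta^0$ has at most $s\ge1$ non-zero entries, $p\ge n$, and
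$$D:=s\log p=o(n).$$
The parameter $\mu\ge0$ is non-random, with $\mu^2\le n^{-1/2}$ and $s\mu^2\to0$.

These are upper bounds on $\mu$ only. They admit the usual choice $\mu=n^{-m/(2m+d)}$ whenever $D/n=O(\mu^2)$.

**Condition 2.5 (Isotropy condition).** The vector $\tilde x$ is standard normal and independent of $z$, and $p\ge n^2$.

This is used only for the two-sided bound. It allows $x$ to depend on $z$ through $h$.

## 3 Results

Call $(d,m)$ *benign* if $d\ge5$ or $(d,m)\in\{(3,2),(4,3)\}$. Our first theorem shows that benign pairs need no smoothing.

**Theorem 3.1.** *Assume Conditions 2.1–2.4. Suppose that $(d,m)$ is benign, or that $\tau\ge1/K$. For each $\alpha>0$ there are constants $C_\alpha,C'_\alpha$ such that, for $\gamma=C_\alpha\sqrt{\log p}\,\|Q_\tau\|_F$ and $n$ large, with probability at least $1-\alpha$,*
$$\|\hat\beta-\beta^0\|_1\le C'_\alpha\,s\sqrt{\frac{\log p}n},\qquad \|\hat\beta-\beta^0\|_2^2\le C'_\alpha\frac{s\log p}n .$$

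**Remark 3.1.** At $\mu=0$ we have $\hat g(Z)-g^0=E-X(\hat\beta-\beta^0)$. So $\|\hat g-g^0\|_n$ is close to one when the $\ell_1$-bound is small. The linear part then has the oracle rate although $\hat g$ is inconsistent.

To describe the remaining cases, define the effective sample size
$$N(\tau)=\frac{(\operatorname{tr}Q_\tau)^2}{\operatorname{tr}Q_\tau^2}.$$
The residual degrees of freedom of the smoothing spline are $\tau^2\operatorname{tr}Q_\tau$. They increase from $0$ to the rank of $R$. Define $\tau_*$ and $\bar N$ by
$$\tau_*^2\operatorname{tr}Q_{\tau_*}=s\log p,\qquad \bar N=N(\tau\vee\tau_*).$$

**Theorem 3.2.** *Assume Conditions 2.1–2.5. For each $\alpha>0$ and $n$ large, the following hold with probability at least $1-\alpha$.*

*(i) For a value of $\gamma$ that does not depend on $X$ or $Y$,*
$$\|\hat\beta-\beta^0\|_1\le C_\alpha\,s\sqrt{\log p/\bar N}.$$

*(ii) If $\beta^0$ has exactly $s$ non-zero entries, all of modulus at least one, then simultaneously for all $\gamma>0$,*
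$$\|\hat\beta-\beta^0\|_1\ge c_\alpha\,s\sqrt{\log p/\bar N}.$$

Part (ii) covers every data-driven choice of $\gamma$. It remains to evaluate $\bar N$.

**Theorem 3.3.** *Assume Conditions 2.2 and 2.4. If $(d,m)$ is benign or $\tau\ge1$, then $\bar N\asymp_Pn$. Otherwise*
$$\bar N\asymp_P\max\{n\phi(\tau),N_*\},$$
*where $\phi(0)=0$ and, with $l=\log(e^2/\tau)$ and $L=\log(n/D)$:*

| case | $\phi(\tau)$ | $N_*$ |
|---|---|---|
| $d=4,\ m\ge4$ | $1/l$ | $n/L$ |
| $d=3,\ m\ge3$ | $\tau$ | $\max\{n^{2/3},\sqrt{nD}\}$ |
| $d=2,\ m\ge3$, or $d=m=1$ | $\tau^2l^2$ | $DL$ |
| $d=m=2$ | $\tau^2l(\log l)^2$ | $\max\{DL\log L,\ (\log n\log\log n)^2\}$ |
| $d=1,\ m\ge2$ | $\tau l^{m-2}$ | $D$ |

**Asymptotics.** In every row, $N_*=o(n)$ and $\phi(\tau)\to0$ as $\tau\to0$. Hence, in the setting of Theorem 3.2(ii), the oracle rate $s\sqrt{\log p/n}$ is attainable **if and only if**
$$(d,m)\text{ is benign}\qquad\text{or}\qquad\liminf_n\mu\,n^{m/d}>0 .$$
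For the cubic spline ($d=1$, $m=2$), $\mu$ may thus be lowered from $n^{-2/5}$ to $n^{-2}$, and no further. At $\mu=0$ its best $\ell_1$-error is of order $\sqrt s$, whatever the sample size.

**Remark 3.2.** The floor $\tau_*$ is an effect of the high-dimensional linear part. A nearly interpolating spline gives huge weights to close pairs of design points. The Lasso can fit these pairs cheaply with inactive variables, which in effect truncates the weights. For $d=3$, $m\ge3$ and $\mu=0$, this raises the effective sample size from $n^{2/3}$ to $\sqrt{ns\log p}$ once $s\log p>n^{1/3}$.

**Discussion on the constants.** We have not optimised the constants. The results concern rates, and we do not claim that interpolation is efficient in the benign cases.

## 4 Conclusions

Whether the smoothing parameter is needed depends on the dimension of the nuisance variable, and a higher dimension helps because close pairs become rarer. For the lowest admissible order $m=\lfloor d/2\rfloor+1$, smoothing can be dropped exactly when $d\ge3$. For any higher order it can be dropped exactly when $d\ge5$. In every dimension, $\mu=n^{-m/d}$ gives the oracle rate for the linear part.

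Our lower bound concerns the $\ell_1$-error under Condition 2.5. We have not determined the exact order of the $\ell_2$-error when the oracle rate fails.

## 5 Proofs

### 5.1 Sketch of proofs

Write $Q=Q_\tau$ and $\Delta=\hat\beta-\beta^0$. For fixed $a>0$, choose $\epsilon_a$ such that
$$A_a=Q(I+\epsilon_aQ)^{-1}=Q_{\sqrt{\tau^2+\epsilon_a}},\qquad B_a=\epsilon_aA_a$$
satisfy $\operatorname{tr}B_a=aD$. This is possible for large $n$, and $0\preceq B_a\preceq I$. Put $A_0=Q$.

We show that the best error has order $\|B_1\|_F/\sqrt{\log p}$. For the upper bound, inactive variables absorb the part $B_a\xi$ of the noise. The lower bound comes from the Karush–Kuhn–Tucker conditions. Finally, we compare $R$ from above and below with diagonal matrices whose entries have the same tail.

### 5.2 The result assuming conditions on the design

Let $\mathcal C=\{v:\|v\|_1\le8\sqrt s\|v\|_2\}$.

**Lemma 5.1.** *Let $\beta^1\in\mathbb R^p$. Suppose that $\gamma\ge2\|X^TQ(\xi-X\beta^1)\|_\infty$, and that $\|Xv\|_Q^2\ge\Lambda\|v\|_2^2$ on $\mathcal C$. Then*
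$$\|\Delta\|_1\le64\gamma s/\Lambda+9\|\beta^1\|_1 .$$
*If $\beta^1=0$, then also $\|\Delta\|_2\le8\gamma\sqrt s/\Lambda$.*

*Proof.* Let $S$ be the support of $\beta^0$ and $v=\Delta-\beta^1$. Comparing the criterion (1) at $\hat\beta$ and at $\beta^0+\beta^1$ gives
$$\tfrac12\|Xv\|_Q^2\le\tfrac\gamma2\|v\|_1+\gamma\big(2\|v_S\|_1-\|v\|_1+2\|\beta^1\|_1\big).$$
That is,
$$\|Xv\|_Q^2+\gamma\|v\|_1\le4\gamma\|v_S\|_1+4\gamma\|\beta^1\|_1 .$$
If $\|v_S\|_1\le\|\beta^1\|_1$, then $\|v\|_1\le8\|\beta^1\|_1$. Otherwise $v\in\mathcal C$ and $\Lambda\|v\|_2^2\le8\gamma\sqrt s\|v\|_2$. Both claims follow. ∎

### 5.3 Technical tools

**Lemma 5.2.** *Let $M\succeq0$ be non-zero and $B=\epsilon M(I+\epsilon M)^{-1}$. Both $\|B\|_F$ and $\operatorname{tr}B/\|B\|_F$ are non-decreasing in $\epsilon$. Consequently $N(\cdot)$ is non-decreasing, and*
$$\|B_a\|_F\asymp D/\sqrt{\bar N},\tag{2}$$
*with constants depending only on $a$.*

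*Proof.* Each eigenvalue $b$ of $B$ satisfies $\epsilon\,db/d\epsilon=b-b^2\ge0$. With $t_j=\operatorname{tr}B^j$, Cauchy–Schwarz gives
$$\epsilon\frac d{d\epsilon}\log\frac{t_1^2}{t_2}=2\Big(\frac{t_3}{t_2}-\frac{t_2}{t_1}\Big)\ge0 .$$
This proves the monotonicity. It follows that if $\operatorname{tr}B$ changes by a factor $T\ge1$, then $\|B\|_F$ changes by a factor at most $T$, and $t_1^2/t_2$ by a factor at most $T^2$.

It therefore suffices to prove (2) for $a=1$. Put $\tau_1^2=\tau^2+\epsilon_1$, so that $\|B_1\|_F=D/\sqrt{N(\tau_1)}$. Since $\tau_1^2\operatorname{tr}Q_{\tau_1}\ge D$, we have $\tau_1\ge\tau\vee\tau_*$, and hence $N(\tau_1)\ge\bar N$.

If $\epsilon_1\le\tau^2$, the eigenvalues of $Q_{\tau_1}$ and $Q_\tau$ agree within a factor two, so $N(\tau_1)\le4N(\tau)$. Otherwise $\tau_1^2\operatorname{tr}Q_{\tau_1}\le2D$, and the first paragraph with $M=R$ gives $N(\tau_1)\le4N(\tau_*)$. ∎

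We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $\zeta$ has independent, centred, $K$-sub-Gaussian coordinates and $0\preceq B\preceq I$, then with probability at least $1-2e^{-t}$,
$$|\zeta^TB\zeta-\mathbb E\zeta^TB\zeta|\le C\big(\sqrt{t\operatorname{tr}B}+t\big).\tag{3}$$

**Lemma 5.3.** *There is a constant $\bar a$ such that, with high probability, $B=B_{\bar a}$ satisfies*
$$\|\tilde Xv\|_B^2\ge\operatorname{tr}B\,\|v\|_2^2/(2K^2)\qquad\text{for all }v\in\mathcal C .$$

*Proof.* We use the standard reduction to sparse vectors, as in Loh and Wainwright (2012). Condition on $Z$. The mean of $\tilde X^TB\tilde X$ is at least $(\operatorname{tr}B)K^{-2}I$. Let $\Gamma$ be the deviation from this mean.

Apply (3) with $t=6D$ on $1/4$-nets of the $2s$-sparse unit vectors. These nets have at most $(9p)^{2s}$ points in total. With high probability, every principal submatrix of $\Gamma$ of size $2s$ then has operator norm at most $C(\sqrt{\bar a}+1)D$.

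Split $v\in\mathcal C$ into blocks of $s$ coordinates in order of decreasing modulus. The $\ell_2$-norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt s\le9\|v\|_2$. Hence $|v^T\Gamma v|\le81C(\sqrt{\bar a}+1)D\|v\|_2^2$. Since $\operatorname{tr}B=\bar aD$, a large $\bar a$ gives the claim. ∎

The next lemma is the $\ell_1$-quotient property (Wojtaszczyk, 2010), here for shifted columns. Chinot, Löffler and van de Geer (2022) use this property for minimum-norm interpolators.

**Lemma 5.4.** *Under Conditions 2.2, 2.4 and 2.5, with high probability,*
$$\|\theta\|_2\le2\|X^T\theta\|_\infty/\sqrt{\log p}\qquad\text{for all }\theta\in\mathbb R^n .$$
*On this event every $y\in\mathbb R^n$ equals $X\beta^1$ for some $\beta^1$ with $\|\beta^1\|_1\le2\|y\|_2/\sqrt{\log p}$.*

*Proof.* Condition on $Z$ and fix a unit vector $\theta$. The variables $X_j^T\theta$ are independent normal with variance one. For large $p$, each exceeds $\sqrt{(\log p)/2}$ in modulus with probability at least $p^{-1/3}$, whatever its mean. So none does with probability at most $\exp(-p^{2/3})\le\exp(-n^{4/3})$.

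Take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points. The approximation error is $O(n^{-1/2})$, since $\max_j\|X_j\|_2\le C\sqrt n$ with high probability. This proves the first claim.

By separation, the convex hull of the vectors $\pm X_j$ then contains the ball of radius $\frac12\sqrt{\log p}$. This is the second claim. ∎

### 5.4 The spectrum of $R$

Put $\nu=m-d/2$. Define $\Psi(t)=1$ for $t\le1$, and for $t>1$,
$$\Psi(t)=\begin{cases}t^{-d},&\nu=1/2,\\ (t\log et)^{-d/2},&\nu=1,\\ t^{-d/2},&\nu>1,\ d\ge2,\\ t^{-1/2}\log^{m-2}(et),&\nu>1,\ d=1.\end{cases}$$
For $t,T\ge1$ we have $cT^{-C}\le\Psi(Tt)/\Psi(t)\le CT^{-1/3}$. Also,
$$\int_0^\infty t\,\Psi(t)\,dt<\infty\quad\text{if and only if $(d,m)$ is benign}.\tag{4}$$

**Lemma 5.5.** *There are random variables $W_i\ge0$ with $R\preceq C\operatorname{diag}(W_1,\dots,W_n)$ and $\mathbb P(W_i>t)\le C\Psi(t)$.*

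*Proof.* Fix an integer $k$, chosen below. For a given $i$, move $u_i$ to the origin. Add $k+1$ independent auxiliary points, uniform in the unit ball. Among these and the other design points, let $y_1,\dots,y_{k+1}$ be the nearest to the origin, at distances $\rho_1<\dots<\rho_{k+1}<1$. Their joint density is at most $C$.

We construct a smooth $f_i$ with $f_i(0)=1$ that vanishes at $y_1,\dots,y_k$ and is supported in the open ball of radius $\rho_{k+1}$. It then vanishes at all other design points. Put $W_i=J^2(f_i)$.

These balls have bounded overlap, by the cone argument of Stone (1977). Indeed, cover $\mathbb R^d$ by $C$ cones with apex $y$ and angular diameter at most $\pi/3$. Among the centres in one cone whose balls contain $y$, take the one farthest from $y$. Its ball contains all the others, so there are at most $k$ others. Therefore
$$v^TRv\le J^2\Big(\sum_iv_if_i\Big)\le C\sum_iv_i^2W_i .$$

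Fix a smooth radial function $\chi$, supported in the open unit ball and equal to one for $|u|\le1/2$. For a polynomial $P$ of degree at most $k$, scaling and equivalence of norms give
$$J\big(P\,\chi(\cdot/\rho_{k+1})\big)\le C\rho_{k+1}^{-\nu}\sup_{|u|\le\rho_{k+1}}|P(u)|.\tag{5}$$
The factor $P_j(u)=1-\langle u,y_j\rangle/\rho_j^2$ equals one at the origin and vanishes at $y_j$. On the ball it is bounded by $2\rho_{k+1}/\rho_j$. Below, $t\ge1$ and $\delta=t^{-1/2}$.

*Case $\nu=1/2$.* Take $k=0$ and $P=1$. Then $W_i\le C/\rho_1$, which has the required tail.

*Case $\nu=1$.* Take $k=1$. If $\rho_2\le8\rho_1$, use $f_i=\chi(\cdot/\rho_1)$. Otherwise put $k_0=\lfloor\log_2(\rho_2/\rho_1)\rfloor-1$ and
$$f_i(u)=\chi(u/\rho_2)-\frac1{k_0\rho_1}\sum_{j=0}^{k_0-1}\langle u,y_1/\rho_1\rangle\,\chi(2^ju/\rho_2).$$
Since $m\ge2$, the $m$-th derivatives of the summands live on disjoint annuli. Since $\nu=1$, every summand has the same constant value of $J$. In both situations,
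$$W_i\le\frac C{\rho_1^2\log(e\rho_2/\rho_1)} .$$
If the denominator is below $\delta^2$, then $\rho_1<\delta$. Moreover, either $\rho_2\le\sqrt\delta$ or $\rho_1\le C\delta/\sqrt{\log(e/\delta)}$. The probability is thus at most
$$C\delta^{3d/2}+C\delta^d\log^{-d/2}(e/\delta)\le C\Psi(t).$$

*Case $\nu>1$, $d=1$.* Take $k=m-1$ and $P=P_1\cdots P_{m-1}$. By (5),
$$W_i^{-1/2}\ge c\rho_m^{1/2}\rho_1\cdots\rho_{m-1}.$$
For $0<b\le1$, the subset of $(0,1)^{m-1}$ on which the product of the coordinates is below $b$ has volume of order $b\log^{m-2}(e/b)$. Hence
$$\mathbb P(W_i>t)\le C\delta\log^{m-2}(e/\delta)\int_0^1\rho_m^{-1/2}d\rho_m\le C\Psi(t).$$

*Case $\nu>1$, $d\ge2$.* Take $k=m$, and let $\vartheta$ be the angle between $y_1$ and $y_2$. One choice is $P=P_1\cdots P_m$. Another replaces $P_1P_2$ by $1-\langle y_1^*+y_2^*,u\rangle$, where $y_1^*,y_2^*$ is the basis dual to $y_1,y_2$ in their span. Since $|y_j^*|=1/(\rho_j\sin\vartheta)$, this factor is at most $3\rho_{m+1}/(\rho_1\sin\vartheta)$ on the ball. Take the better choice. As $m-1\ge\nu$, (5) gives
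$$W_i^{-1/2}\ge c\rho_1\max(\sin\vartheta,\rho_2)\,\rho_3\cdots\rho_m .$$
Integrating over $\rho_1$ bounds $\mathbb P(W_i>t)$ by $C\delta^d$ times the integral of $[\max(\sin\vartheta,\rho_2)\rho_3\cdots\rho_m]^{-d}$ over the other variables. Each of $y_3,\dots,y_m$ contributes a factor $C\log(1/\rho_2)$. The angle contributes
$$C\int_0^\pi\sin^{d-2}\vartheta\,\max(\sin\vartheta,\rho_2)^{-d}\,d\vartheta\le C/\rho_2 .$$
What remains is $\int_0^1\rho_2^{d-2}\log^{m-2}(1/\rho_2)\,d\rho_2$, which is finite. ∎

For the converse we use a close pair corrected by a local interpolant. Such contrasts appear in variance estimation; see Aronow and Lopatto (2026) and Dobriban et al. (2026).

**Lemma 5.6.** *There are at least $cn$ random variables $V_b\ge0$ with the following properties.*

*(a) The $k$-th largest eigenvalue of $R$ is at least $c$ times the $k$-th largest $V_b$.*

*(b) $\mathbb P(V_b>t)\ge c\Psi(t)$ for all $t>0$.*

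*(c) If $F\ge0$ is bounded and $F(0)=0$, then $\Sigma=\sum_bF(V_b)$ satisfies*
$$\operatorname{Var}\Sigma\le\|F\|_\infty\mathbb E\Sigma+C(\mathbb E\Sigma)^2/n .$$

*In particular, with high probability $R$ has at least $cn$ eigenvalues above $c$.*

*Proof.* Place $\lfloor n^{1/d}\rfloor^d$ disjoint unit cells in the rescaled cube. Let $J_b$ be the seminorm restricted to cell $b$. For any fixed $k$, the configurations with exactly $k$ points in a cell have density at least $c$.

We define *good* cells and put $V_b=0$ on the others. For each good cell we find a unit vector $w_b$, supported on the indices of its points, with
$$J_b^2(f)\ge cV_b\Big(\sum_iw_{bi}f(u_i)\Big)^2.\tag{6}$$
Then $R\succeq c\sum_bV_bw_bw_b^T$ with orthonormal $w_b$, which gives (a).

*Case $d\ge2$ or $m=1$.* Let $r$ be the dimension of the space of polynomials of degree less than $m$. Fix $r+1$ small disjoint balls in the cell. Choose the first $r$ so that polynomial interpolation at one point from each is uniquely solvable, with uniformly bounded Lagrange polynomials.

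Call the cell good if it has exactly $r+2$ points: one in each of the first $r$ balls, and two points $y,y'$ in the last. Put $\delta=|y-y'|<1$. With $\Pi f$ the interpolant at the first $r$ points, define
$$\mathcal Lf=(f-\Pi f)(y)-(f-\Pi f)(y').$$
Extend $f$ from the cell to $H^m(\mathbb R^d)$ by a bounded extension operator. Fourier inversion and Cauchy–Schwarz give
$$|f(y)-f(y')|^2\le C\|f\|_{H^m}^2\int\frac{\min(1,\delta^2|\zeta|^2)}{(1+|\zeta|^2)^m}\,d\zeta\le C\omega(\delta)\|f\|_{H^m}^2 .$$
Here $\omega(\delta)$ equals $\delta$, $\delta^2\log(e/\delta)$ or $\delta^2$, according as $\nu=1/2$, $\nu=1$ or $\nu>1$. Also $|\Pi f(y)-\Pi f(y')|\le C\delta\|f\|_{H^m}$.

Since $\mathcal L$ annihilates polynomials of degree less than $m$, the Poincaré inequality yields $(\mathcal Lf)^2\le C\omega(\delta)J_b^2(f)$. The coefficient vector of $\mathcal L$ has norm at least one. So (6) holds with $V_b=1/\omega(\delta)$. The event $\delta\le c\Psi(t)^{1/d}$ gives (b).

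*Case $d=1$, $m\ge2$.* Call the cell good if it has exactly $m+1$ points, with $y_0<\dots<y_{m-1}$ in its first third and $y_m$ in its last third. By the recursion and the mean value theorem for divided differences,
$$|[y_0,\dots,y_m]f|\le3\sup_{y,y'\in\text{cell}}|f^{(m-1)}(y)-f^{(m-1)}(y')|\le3J_b(f).$$
The coefficient of $f(y_0)$ has modulus at least $\prod_{j=1}^{m-1}(y_j-y_0)^{-1}$. So (6) holds with $V_b$ equal to the square of this product. The volume estimate used in Lemma 5.5 gives (b).

*The variance.* In each case all good cells contain the same number $k$ of points. Let $\pi_b\le K/n$ be the probability of cell $b$. For suitable integrals $I_b\ge0$ and $b\ne b'$,
$$\mathbb EF(V_b)=\binom nk(1-\pi_b)^{n-k}I_b,$$
$$\mathbb EF(V_b)F(V_{b'})=\binom nk\binom{n-k}k(1-\pi_b-\pi_{b'})^{n-2k}I_bI_{b'} .$$
The second expression is at most $(1+C/n)\,\mathbb EF(V_b)\,\mathbb EF(V_{b'})$, which gives (c). The last claim follows from Chebyshev's inequality with $F(t)=1\{t>1\}$. ∎

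Let $t_n$ be the largest solution of $n\Psi(t_n)=1$, and put $M_j(\kappa)=\int_0^\kappa t^{j-1}\Psi(t)\,dt$.

**Lemma 5.7.** *For any non-random sequence $\tau\in[0,1]$ and $j=1,2$,*
$$\operatorname{tr}Q_\tau^j\asymp_PnM_j(\tau^{-2}\wedge t_n).$$

*Proof.* An eigenvalue $q$ of $R$ gives an eigenvalue of $Q_\tau$ within a factor two of $q\wedge\tau^{-2}$. Put $\kappa=\tau^{-2}\wedge t_n$ and fix a large $T$. For every $\kappa'>0$, the properties of $\Psi$ give
$$M_j(T\kappa')\le CT^jM_j(\kappa'),\qquad M_j(\kappa')\ge c\kappa'^j\Psi(\kappa').$$

By Lemma 5.5, $\max_iW_i\le Tt_n$ except with probability $CT^{-1/3}$. On this event $\operatorname{tr}Q_\tau^j\le C\sum_i(W_i\wedge T\kappa)^j$. The right side has mean at most $CT^jnM_j(\kappa)$, so Markov's inequality gives the upper bound.

By Lemma 5.6, $\operatorname{tr}Q_\tau^j\ge c\Sigma$, where $\Sigma=\sum_b(V_b\wedge\kappa/T)^j$. Moreover $\mathbb E\Sigma\ge cnM_j(\kappa/T)\ge cT^{-j}nM_j(\kappa)$, and
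$$\frac{\operatorname{Var}\Sigma}{(\mathbb E\Sigma)^2}\le\frac C{n\Psi(\kappa/T)}+\frac Cn\le CT^{-1/3}+\frac Cn .$$
Chebyshev's inequality gives the lower bound. ∎

### 5.5 The terms involving $g^0$ and $h$

**Lemma 5.8.** *Assume Conditions 2.1–2.4. Fix $a\ge0$ and put $A=A_a$. On an event of high probability that depends only on $Z$,*
$$\operatorname{tr}A\ge cn/(1+\tau^2),\qquad \max_j\|H_j\|_A^2=o(\operatorname{tr}A/s),\tag{7}$$
$$\|Ag^0\|_2+\max_j\big(\|AH_j\|_2+|H_j^TAg^0|\big)\le C\|A\|_F.\tag{8}$$
*For large $n$, with probability at least $1-\alpha$,*
$$\|A\xi\|_2\le C_\alpha\|A\|_F,\qquad\|X^TA\xi\|_\infty\le C_\alpha\sqrt{\log p}\,\|A\|_F.\tag{9}$$
*Finally, with high probability,*
$$\|Xv\|_Q^2\ge c\operatorname{tr}A_{\bar a}\,\|v\|_2^2\qquad\text{for all }v\in\mathcal C.\tag{10}$$

*Proof.* Put $\epsilon_0=0$. Lemma 5.6 gives $\operatorname{tr}A\ge cn/(1+\tau^2+\epsilon_a)$. Since $\epsilon_a\operatorname{tr}A=aD=o(n)$, we have $\epsilon_a=o(1+\tau^2)$. This proves the first part of (7), and also $\|A\|_F\ge c\sqrt n/(1+\tau^2)$.

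Rescaling multiplies $J^2$ by $b_n=n^{1-2m/d}\le1$. Since $A\preceq R$, both $\|g^0\|_A^2$ and $\|H_j\|_A^2$ are at most $K^2b_n$. Now $(1+\tau^2)b_n=b_n+n\mu^2$. By Condition 2.4 this is at most $2\sqrt n$, and it is $o(n/s)$. Hence
$$b_n\le C\|A\|_F,\qquad b_n=o(\operatorname{tr}A/s).$$
This gives the rest of (7). It also gives (8), by Cauchy–Schwarz and $\|Av\|_2^2\le\|A\|_F\|v\|_A^2$.

The first part of (9) follows from (8) and Markov's inequality. For the second part, write
$$X_j^TA\xi=\tilde X_j^TA\xi+H_j^TAE+H_j^TAg^0 .$$
Given $(Z,E)$, the first term is sub-Gaussian with parameter $K\|A\xi\|_2$. Given $Z$, the second is normal with standard deviation $\|AH_j\|_2$. Now use (8) and a union bound over $j$.

For (10), take $a=\bar a$. On $\mathcal C$, (7) gives
$$\|Hv\|_A\le\|v\|_1\max_j\|H_j\|_A=o\big(\sqrt{\operatorname{tr}A}\big)\|v\|_2 .$$
Combine this with Lemma 5.3 and $Q\succeq A$. ∎

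The second part of (7), and the bounds (8) and (9), are homogeneous in $A$. They therefore also hold for $B_a$.

### 5.6 Proofs of the theorems

In each proof we intersect a fixed number of events that fail with probability at most $\alpha+o(1)$, and then rename $\alpha$.

*Proof of Theorem 3.1.* Apply Lemma 5.1 with $\beta^1=0$. The condition on $\gamma$ holds by (9) with $a=0$. By (7) and (10) we may take $\Lambda=cn/(1+\tau^2)$.

It remains to show that $\|Q\|_F=O_P(\sqrt n/(1+\tau^2))$. For $\tau\ge1/K$ this follows from $Q\preceq\tau^{-2}I$. For $\tau\le1$ and a benign pair it follows from Lemma 5.7 and (4). ∎

*Proof of Theorem 3.2(i).* Let $A=A_{\bar a}$ and $B=B_{\bar a}$. By Lemma 5.4 and (9), there is a $\beta^1$ with
$$X\beta^1=B\xi,\qquad\|\beta^1\|_1\le C_\alpha\|B\|_F/\sqrt{\log p}.$$
Since $Q(I-B)=A$, we have $Q(\xi-X\beta^1)=A\xi$. By (9) and (10), Lemma 5.1 applies with $\gamma=2C_\alpha\sqrt{\log p}\,\|A\|_F$ and $\Lambda=c\operatorname{tr}A$.

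Since $\|A\|_F/\operatorname{tr}A=\|B\|_F/(\bar aD)$, we obtain $\|\Delta\|_1\le C_\alpha\|B\|_F/\sqrt{\log p}$. By (2), this is the claim. ∎

*Proof of Theorem 3.2(ii).* The two main inequalities below are weighted analogues of the noise barrier and the large signal bias of Bellec (2018).

Put $a=\alpha/256$, $B=B_a$ and $v=\operatorname{sign}(\beta^0)$. We work on the events of Lemmas 5.4 and 5.8, together with the following events. None of them depends on $\gamma$.

1. $\|B\xi\|_2\ge c_\alpha\|B\|_F$. Given $Z$, we have $\mathbb E\exp(-t\|B\xi\|_2^2)\le(1+2t\|B\|_F^2)^{-1/2}$. Hence $\|B\xi\|_2\le\eta\|B\|_F$ has probability at most $\sqrt e\,\eta$.

2. $\|X^TB^2\xi\|_\infty\le3\sqrt{\log p}\,\|B\xi\|_2$. For $\tilde X$ use a Gaussian union bound. For $H$ use $\|BH_j\|_2\le\|H_j\|_B=o(\sqrt{\log p})$, from (7).

3. $\|BXv\|_2\le s\sqrt{\log p}/8$. Given $Z$, the mean of $\|B\tilde Xv\|_2^2$ is $s\|B\|_F^2\le as^2\log p$, so Markov's inequality applies. Also $\|BHv\|_2=o(s\sqrt{\log p})$.

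4. $|v^TX^TB\xi|\le C_\alpha s\|B\|_F$. By (8), each $X_j^TB\xi$ has conditional second moment at most $C\|B\|_F^2$.

5. $\|X^TBXv\|_\infty\le CD$. By (3) and (7), $\|\tilde X_j\|_B^2$ and $\|X_j\|_B^2$ are at most $CD$ for all $j$. Decompose
$$Xv=v_j\tilde X_j+(\tilde Xv-v_j\tilde X_j)+Hv .$$
The first part contributes at most $CD$ to $X_j^TBXv$. The second is independent of $(X_j,Z)$ and normal with covariance at most $sI$. It contributes at most $2\sqrt{s\log p}\,\|BX_j\|_2\le CD$ for all $j$. The third contributes at most $2\sqrt{\log p}\,\|BHv\|_2+s\max_k\|H_k\|_B^2=o(D)$.

Now fix any $\gamma>0$. Put $\theta=\epsilon_aQ(\xi-X\Delta)$ and $\bar\gamma=\epsilon_a\gamma$. The Karush–Kuhn–Tucker conditions state that $\|X^T\theta\|_\infty\le\bar\gamma$, and that $X_j^T\theta=\bar\gamma\operatorname{sign}(\hat\beta_j)$ whenever $\hat\beta_j\ne0$. Lemma 5.4 and the definition of $B$ give
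$$\|\theta\|_2\le2\bar\gamma/\sqrt{\log p},\qquad(I-B)\theta=B\xi-BX\Delta.\tag{11}$$
Take the inner product of this identity with $B\xi$. By events 1 and 2,
$$c_\alpha\|B\|_F\le\|B\xi\|_2\le\frac{2\bar\gamma}{\sqrt{\log p}}+3\sqrt{\log p}\,\|\Delta\|_1.\tag{12}$$

We may assume $\|\Delta\|_1\le s/4$. Otherwise the claim already holds, because $\bar N\ge N(\tau_*)\ge D$. Then at most $s/4$ active coordinates of $\hat\beta$ differ in sign from $\beta^0$, so $(Xv)^T\theta\ge\bar\gamma s/2$.

Insert $\theta=B\theta+B\xi-BX\Delta$, and use (11) with events 3–5:
$$\bar\gamma s/2\le\bar\gamma s/4+C_\alpha s\|B\|_F+CD\|\Delta\|_1 .$$
Thus $\bar\gamma\le C_\alpha\|B\|_F+C\log p\,\|\Delta\|_1$. Substituting into (12) gives
$$c_\alpha\|B\|_F\le\frac{C_\alpha\|B\|_F}{\sqrt{\log p}}+C\sqrt{\log p}\,\|\Delta\|_1 .$$
Since $p\to\infty$, it follows that $\|\Delta\|_1\ge c_\alpha\|B\|_F/\sqrt{\log p}$. Now apply (2). ∎

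*Proof of Theorem 3.3.* By Lemma 5.2, $\bar N=N(\tau)\vee N(\tau_*)$, and always $N\le n$. Lemma 5.7 gives $N(1)\asymp_Pn$. For benign pairs, (4) also gives $N(0)\asymp_Pn$. Monotonicity proves the first claim.

In the other cases, Lemma 5.7 gives
$$N(\tau)\asymp_Pn\,(M_1^2/M_2)(\tau^{-2}\wedge t_n).$$
Choose a non-random $\bar\kappa\ge1$ with $nM_1(\bar\kappa\wedge t_n)/\bar\kappa\asymp D$. At $\tau=\bar\kappa^{-1/2}$ the residual degrees of freedom are $\asymp_PD$. Hence $N(\tau_*)\asymp_PN(\bar\kappa^{-1/2})$, by Lemma 5.2.

Direct integration gives the following orders for large $\kappa$. The rows are in the same order as in the theorem.

| $\Psi(t)$ | $M_1(\kappa)$ | $M_2(\kappa)$ | $t_n$ | $\bar\kappa$ |
|---|---|---|---|---|
| $t^{-2}$ | $1$ | $\log\kappa$ | $n^{1/2}$ | $n/D$ |
| $t^{-3/2}$ | $1$ | $\kappa^{1/2}$ | $n^{2/3}$ | $n/D$ |
| $t^{-1}$ | $\log\kappa$ | $\kappa$ | $n$ | $nL/D$ |
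| $(t\log t)^{-1}$ | $\log\log\kappa$ | $\kappa/\log\kappa$ | $n/\log n$ | $n(\log L)/D$ |
| $t^{-1/2}\log^{m-2}t$ | $\kappa\Psi(\kappa)$ | $\kappa^2\Psi(\kappa)$ | $n\Psi(t_n)=1$ | $n\Psi(\bar\kappa)=D$ |

In the third and fifth rows $\bar\kappa=O(t_n)$, because $D\ge\log n$. Substitution gives $N(\tau_*)\asymp_PN_*$ in every row. It also gives $N(\tau)\asymp_Pn\phi(\tau)$ for $\tau^{-2}\le t_n$.

For smaller $\tau$ we have $N(\tau)\asymp_PN(0)\le N(\tau_*)$. We also have $n\phi(\tau)\le Cn\phi(t_n^{-1/2})\asymp_PN(0)$. So the formula holds there as well. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Barthelmé, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. Preprint.

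Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* 34.

Chinot, G., Löffler, M. and van de Geer, S. (2022). On the robustness of minimum norm interpolators and regularized empirical risk minimizers. *Ann. Statist.* 50.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Duchon, J. (1977). Splines minimizing rotation-invariant semi-norms in Sobolev spaces. *Lecture Notes in Math.* 571.

Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

Han, F., Ren, Z. and Zhu, Y. (2017). Pairwise difference estimation of high dimensional partially linear model. arXiv:1705.08930.

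Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.

Müller, P. and van de Geer, S. (2015). The partial linear model in high dimensions. *Scand. J. Statist.* 42. arXiv:1307.1067.

Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.

Rice, J. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* 4.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.

Schaback, R. (1995). Error estimates and condition numbers for radial basis function interpolation. *Adv. Comput. Math.* 3.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10.

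Yatchew, A. (1997). An elementary estimator of the partial linear model. *Econom. Lett.* 57.

Yu, Z., Levine, M. and Cheng, G. (2019). Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli* 25.

Zhu, Y. (2017). Nonasymptotic analysis of semiparametric regression models with high-dimensional parametric coefficients. *Ann. Statist.* 45.
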